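\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem*{notation}{Notation}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\flow}{f^{\mathrm{low}}}
\DeclareMathOperator{\avg}{avg}

\title{Bilevel Learning with Inexact Stochastic Gradients:\\ The Optimal Rate for Every Tolerance Schedule}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In bilevel learning, each sample hypergradient comes from an iterative solver that is stopped at some tolerance. For an upper-level objective that averages $m$ smooth functions bounded from below, Salehi, Mukherjee, Roberts and Ehrhardt showed that inexact stochastic gradient descent reaches squared gradient norm $\delta$ with $\mathcal O(\delta^{-2})$ hypergradients of error $\mathcal O(\sqrt\delta)$. Under the same assumptions on the objective, we give a method that uses $\mathcal O(\min\{\sqrt m\,\delta^{-1},\delta^{-3/2}\})$ hypergradients, of which only $\mathcal O(\delta^{-1})$ need that accuracy. More generally, for every $m$ and every list of tolerances, we determine up to universal constants the smallest gradient that a randomized method can guarantee. We do the same for a computational budget, with an arbitrary cost per tolerance. The upper bounds rest on a multiscale estimator built from second differences along the iterates. The lower bounds rest on an instance that is hard at all tolerances simultaneously.
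\end{abstract}

\section{Introduction}
Regularizers and acquisition parameters in variational imaging can be learned from examples by bilevel optimization \cite{KP,CF}. Every training example has its own reconstruction problem, and the parameters are chosen to make the reconstructions good on average:
\begin{subequations}\label{problem}
\begin{align}
&\min_{\theta\in\R^d}\ f(\theta):=\frac1m\sum_{i=1}^m f_i(\theta),\qquad f_i(\theta):=g_i(\hat x_i(\theta)),\\
&\text{s.t.}\quad \hat x_i(\theta):=\arg\min_x h_i(x,\theta),\qquad i=1,\dots,m.
\end{align}
\end{subequations}
The lower-level objectives $h_i(\cdot,\theta)$ are strongly convex, whereas $f$ is in general nonconvex. A hypergradient $\nabla f_i(\theta)$ can be computed only up to a tolerance, and a tighter tolerance costs more. One therefore has to decide how many hypergradients to compute, and how accurately.

Salehi, Mukherjee, Roberts and Ehrhardt \cite{source} studied inexact stochastic gradient descent (ISGD) for \eqref{problem}, assuming that each $f_i$ is smooth and bounded below. Building on \cite{KR,zoo}, their main theorem gives, for a small step size $\alpha$ and initial gap $\delta_0$,
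\begin{equation}\label{old}
\min_{0\le t<T}\E\|\nabla f(\theta^t)\|^2\le \frac{c_2(1+c_3L_{\nabla f}\alpha^2)^T}{\alpha T}\,\delta_0+c_4L_{\nabla f}\alpha+c_5 .
\end{equation}
The floor $c_5$ is at least of the order of the mean squared hypergradient error. Reaching the level $\delta$ thus takes $\mathcal O(\delta^{-2})$ hypergradients with errors $\mathcal O(\sqrt\delta)$. The same authors later treated decaying step sizes and tolerances \cite{followup}. The best rate there is again $T^{-1/2}$, and the errors enter through a weighted mean of their squares.

With exact gradients, recursive variance reduction needs only $\mathcal O(m+\sqrt m\,\delta^{-1})$ evaluations, or $\mathcal O(\delta^{-3/2})$ under bounded variance \cite{sarah,spider,snvrg,page}. Bilevel versions exist for one shared lower-level problem \cite{srba} and for many \cite{bsvrb}. For biased oracles, Liu and Davanloo Tajbakhsh \cite{LT} obtain $\mathcal O(\delta^{-3/2})$ evaluations. They assume that the approximate gradients are themselves Lipschitz in mean square, which a stopping test does not guarantee, and their cost bound charges every evaluation at bias $\sqrt\delta$. Ebner et al.\ \cite{ebner} study zeroth-order variance reduction for \eqref{problem}. Their recursive method requires a tightened tolerance, because errors accumulate between refreshes.

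Multilevel Monte Carlo \cite{giles} mixes many crude evaluations with a few accurate ones. It has been applied to biased gradient methods \cite{HCH} and to contextual bilevel problems \cite{csbo}, and has been combined with variance reduction under smoothness hypotheses on the estimators \cite{HWCH}. The choice of tolerances in convex problems is studied in \cite{VG,PJ}. Lower bounds are known for unbiased stochastic gradients \cite{arjevani}, for exact gradients of individually smooth finite sums \cite{PTJ}, and for a fixed level of bias \cite{SB}. To our knowledge, the best possible rate for \eqref{problem} is not known when the hypergradients have different accuracies.

\paragraph{Contributions:}
We determine this rate. First, by changing the search direction of ISGD, we replace \eqref{old} with a bound that has no exponential factor and in which most hypergradients have very little weight (Theorem~\ref{thm:conv}). Second, suppose that $N$ hypergradients may be computed, with tolerances $\epsilon_1\le\dots\le\epsilon_N$ used in any order. Normalize the smoothness constant and the initial loss to one, and put $\epsilon_n=\infty$ for $n>N$. We prove that the best guarantee on $\E\|\nabla f\|^2$ is, up to universal constants,
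\[
\inf_{\tau\in\mathbb N}\Big\{\frac1\tau+\sum_{k\ge0:\ 4^k\le m}4^{-k}\min\{\epsilon_{2^k\tau}^2,1\}\Big\}
\]
(Theorem~\ref{thm:schedule}). For example, tolerances spread evenly over $[0,1]$ make \eqref{old} vacuous, yet they allow the rate $N^{-2/3}\log^{1/3}N$, and no better if $m\ge N$. Third, we find the optimal rate under a computational budget, for every cost function (Theorem~\ref{thm:cost}). For large $m$ and any power-law cost, it is polynomially faster than that of every method with a single tolerance. We assume neither bounded variance nor continuity of the approximate hypergradients. For exact gradients our formula gives the known exponents; the new content is the sharp dependence on the tolerances.

\section{The Algorithm}
The hypergradient $\nabla f_i(\theta)=\partial\hat x_i(\theta)^T\nabla g_i(\hat x_i(\theta))$ is approximated by solving the lower-level problem and a linear system, and its error can be certified a posteriori \cite{ER}. As in \cite{source}, we regard the output as a function of the sample and the parameter. A \emph{call} with tolerance $\epsilon\ge0$ returns
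\begin{equation}\label{oracle}
z_i(\theta,\epsilon)=\nabla f_i(\theta)+e_i(\theta,\epsilon),\qquad\text{where}\quad \frac1m\sum_{i=1}^m\|e_i(\theta,\epsilon)\|^2\le\epsilon^2\quad\text{for all }\theta .
\end{equation}
This describes deterministic solvers with a fixed initialization. Warm starts are treated in Proposition~\ref{prop:warm}.

Let $K:=\lfloor\log_4m\rfloor$ and fix a depth $J\in\{0,\dots,K\}$. The \emph{level} $j(t)$ of $t\in\Z$ is the largest $j\le J$ such that $2^j$ divides $t$. We extend every sequence $X=(X_t)_{t\ge0}$ by $X_t:=X_0$ for $t<0$. With $q=2^{j(t)}$, define
\[
P_tX:=\begin{cases}\frac32X_{t-q}-\frac12X_{t-3q},& j(t)<J,\\ 0,& j(t)=J,\end{cases}
\qquad\quad D_tX:=X_t-P_tX .
\]
Below the top level, $P_t$ extrapolates linearly from two earlier times of higher level, and $D_t$ is a second difference. Given tolerances $\eta_0,\dots,\eta_J$, let
\[
Y^k_{t,i}:=D_t\big(z_i(\theta^s,\eta_k)\big)_{s\ge0},\qquad b_{j,k}:=4^k(j-k+1)^2\quad(0\le k\le j).
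\]
Evaluating $Y^k_{t,i}$ takes at most three calls. We write $\avg_S$ for the average over the entries $i$ of a batch $S$. Algorithm~\ref{alg} extrapolates its own search direction and estimates the correction.

\begin{algorithm}
\caption{Multiscale ISGD}\label{alg}
\begin{algorithmic}[1]
\State Input: $\theta^0\in\R^d$, step size $\alpha>0$, depth $J\le K$, tolerances $\eta_0,\dots,\eta_J\ge0$.
\For{$t=0,1,\dots$}
\State Set $j=j(t)$. For $k=0,\dots,j$, draw a batch $S_k$ of $b_{j,k}$ independent uniform indices.
\State If $j=J=K$, replace $S_j$ by $\{1,\dots,m\}$.
\State $w_t=\avg_{S_j}Y^j_t+\sum_{k<j}\avg_{S_k}(Y^k_t-Y^{k+1}_t)$.\label{step:w}
\State $u_t=P_tu+w_t$ and $\theta^{t+1}=\theta^t-\alpha u_t$.
\EndFor
\end{algorithmic}
\end{algorithm}

Reference points at several time scales go back to nested variance reduction \cite{snvrg}. Arora et al.\ \cite{arora} arranged them in a binary tree to limit the accumulation of privacy noise. Step~\ref{step:w} is a multilevel Monte Carlo estimator \cite{giles,HCH}. What we add is the coupling of tolerances to time scales and the use of second differences. With first differences, the variance bound would charge the motion of the iterates once per level. Second differences charge it once in total.

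\subsection{Convergence Analysis}
We work under the regularity assumption of \cite{source}, with $L$ a common bound on the smoothness constants.

\begin{assumption}\label{ass}
Every $f_i$ is bounded below and has an $L$-Lipschitz gradient.
\end{assumption}

\begin{notation}
Let $\delta_0:=f(\theta^0)-\inf f$ and $\flow:=\frac1m\sum_i\inf f_i$. Fix $\Delta>0$ with $f(\theta^0)-\flow\le\Delta$, so that $\delta_0\le\Delta$, and set $\sigma:=\sqrt{L\Delta}$. For nonnegative losses, any upper bound on $f(\theta^0)$ can serve as $\Delta$. For Algorithm~\ref{alg}, put
\[
\mathcal E:=\sum_{k=0}^J4^{-k}\eta_k^2,\qquad \beta:=\begin{cases}4^{-J},&J<K,\\0,&J=K,\end{cases}\qquad c_0:=10^5 .
\]
Unless stated otherwise, $\lesssim$ and $\asymp$ hide universal constants, which we have not optimized.
\end{notation}

\begin{theorem}[Convergence]\label{thm:conv}
Let Assumption~\ref{ass} and \eqref{oracle} hold, and let $0<\alpha\le1/(c_0L)$. For every $T\ge1$, the iterates of Algorithm~\ref{alg} satisfy
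\begin{equation}\label{new}
\min_{0\le t<T}\E\|\nabla f(\theta^t)\|^2\le\frac{2\delta_0}{\alpha T}+6c_0\Big(\sum_{k=0}^J4^{-k}\eta_k^2+\beta\sigma^2\Big).
\end{equation}
The same bound holds for an iterate drawn uniformly from the first $T_*:=\min\{T,\lfloor(c_0\alpha L\beta)^{-1}\rfloor\}$, where $T_*:=T$ if $\beta=0$. If $T\ge2^J$, then for each $k$ the first $T$ iterations use the tolerance $\eta_k$ in at most $144\cdot2^kT$ calls.
\end{theorem}

\begin{corollary}\label{cor}
Let $0<\delta\le\sigma^2$ and $Q:=\min\{\sqrt m,\sigma/\sqrt\delta\}$. Choose $\alpha=1/(c_0L)$, $J=\lfloor\log_2Q\rfloor$, $T=\lceil\sigma^2/\delta\rceil$ and any $\eta_k\le2^k\sqrt\delta/(k+1)$. Then $\min_{t<T}\E\|\nabla f(\theta^t)\|^2\lesssim\delta$. The number of calls is $\mathcal O(Q\sigma^2/\delta)$, and $\mathcal O(\sigma^2/\delta)$ of them use $\eta_0$.
\end{corollary}

The corollary allows the constant tolerance $\eta_k=\sqrt\delta$, but also tolerances that grow almost like $2^k$. We will show that this trade-off is the best possible.

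Fix $m$, $L$ and $\Delta$. An \emph{instance} is a problem \eqref{problem} in any dimension that satisfies Assumption~\ref{ass}, together with a point $\theta^0$ such that $f(\theta^0)-\flow\le\Delta$ and maps $z_i$ satisfying \eqref{oracle}. A \emph{method} knows $m,L,\Delta,\theta^0$. It chooses each call $(i,\theta,\epsilon)$, and finally an output $\hat\theta$, as a measurable function of a random seed and the previous answers. Its \emph{risk} is the supremum of $\E\|\nabla f(\hat\theta)\|^2$ over all instances. A method \emph{respects the schedule} $0\le\epsilon_1\le\dots\le\epsilon_N$ if it always makes at most $N$ calls and the $n$th smallest tolerance it requests is at least $\epsilon_n$. The order of the requests is free and may be adaptive.

\begin{theorem}[Every schedule]\label{thm:schedule}
Put $\bar\epsilon_n:=\min\{\epsilon_n,\sigma\}$ for $n\le N$ and $\bar\epsilon_n:=\sigma$ for $n>N$. The infimum of the risk over all methods that respect the schedule is, up to universal constant factors,
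\[
\mathcal R:=\inf_{\tau\in\{1,2,\dots\}}\Big\{\frac{\sigma^2}{\tau}+H(\tau)\Big\},\qquad H(\tau):=\sum_{k=0}^K4^{-k}\,\bar\epsilon_{2^k\tau}^{\,2}.
\]
\end{theorem}

\begin{theorem}[Every cost]\label{thm:cost}
Let a call with tolerance $\epsilon>0$ cost $C(\epsilon)$, where $C:(0,\infty)\to[1,\infty)$ is arbitrary, and let $W\ge1$. The infimum of the risk over all methods whose total cost never exceeds $W$ is, up to universal constant factors,
\[
\mathcal S:=\sum_{k=0}^K4^{-k}s_k^2,\qquad s_k^2:=\min\Big\{\sigma^2,\ \inf_{\epsilon>0}\Big[\epsilon^2+\frac{8^k\sigma^2C(\epsilon)}{W}\Big]\Big\}.
\]
\end{theorem}

In both theorems the rate is attained by Algorithm~\ref{alg}, or by returning $\theta^0$ when the rate is of order $\sigma^2$. This subsection proves the upper bounds, and Section~\ref{sec:lower} proves the lower bounds. We begin with two deterministic lemmas. The first shows that repeated extrapolation does not amplify errors. It uses the difference technique for subdivision schemes \cite{DL}.

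\begin{lemma}\label{lem:stable}
The solution of $D_tX=\xi_t$, $t\ge0$, is $X_t=\sum_{s=0}^t\omega_{t,s}\xi_s$, where the scalars $\omega_{t,s}$ $(t,s\ge0)$ depend only on $J$ and satisfy:
\begin{enumerate}
\item[(i)] $\omega_{t,s}=0$ unless $s\le t<s+3\cdot2^{j(s)}$;
\item[(ii)] $\sum_t\omega_{t,s}^2\le27\cdot2^{j(s)}$ for $s\ge1$;
\item[(iii)] $\sum_{s<n,\ j(s)=j}\ \sum_{t<n}\omega_{t,s}^2\le270\,n$ for all $n\ge1$ and $0\le j\le J$.
\end{enumerate}
\end{lemma}

\begin{proof}
For a real sequence $x$ on $\Z$, define
\[
(Ux)_{2l}:=x_l,\qquad (Ux)_{2l+1}:=\tfrac32x_l-\tfrac12x_{l-1},\qquad x''_l:=x_{l+1}-2x_l+x_{l-1}.
\]
Direct substitution gives
\[
(Ux)''_{2l+1}=x''_l,\qquad (Ux)''_{2l}=-\tfrac12x''_{l-1},\qquad (Ux)_{2l+1}=\tfrac12(x_l+x_{l+1})-\tfrac12x''_l .
\]
In $\ell^2(\Z)$ we therefore have $\|(Ux)''\|^2=\frac54\|x''\|^2$ and $\|Ux\|\le\sqrt2\|x\|+\frac12\|x''\|$. If $x$ is the unit impulse at $l$, then $\|x''\|=\sqrt6$, and induction yields
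\begin{equation}\label{impulse}
2^{-j/2}\|U^jx\|\le1+\frac{\sqrt3}2\sum_{r\ge0}(5/8)^{r/2}<\sqrt{27}.
\end{equation}
Moreover, $U^jx$ is supported in $[2^jl,\,2^jl+3(2^j-1)]$.

By linearity, $\omega_{\cdot,s}$ is the solution for $\xi_t=\mathbf 1_{t=s}$. The weights of $P_t$ sum to one when $j(t)<J$. Hence the extended sequence satisfies $\omega_{t,s}=P_t\omega_{\cdot,s}$ at every integer $t\ne s$ with $j(t)<J$, negative integers included. For $r<j(s)$, its restriction to $2^r\Z$ is thus obtained by applying $U$ to its restriction to $2^{r+1}\Z$.

If $s\ge1$, the restriction to $2^{j(s)}\Z$ is a unit impulse, because $P_t$ involves only times of level above $j(t)$. This gives (i) and (ii) for $s\ge1$. If $s=0$, the restriction to $2^J\Z$ is the sum of the unit impulses at all $l\le0$, and only $l=0,-1,-2$ affect times $t\ge0$. This gives (i) and, by \eqref{impulse}, $\sum_{t\ge0}\omega_{t,0}^2\le243\cdot2^J$. Since also $\omega_{t,0}=1$ for $t<2^J$, we obtain $\sum_{0\le t<n}\omega_{t,0}^2\le243n$ for every $n$. Finally, at most $n/2^j$ times $s\in[1,n)$ have level $j$, so (iii) follows from (ii).
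\end{proof}

The second lemma is a discrete, one-sided form of a classical square function estimate; compare \cite{dorronsoro}. Its constant does not depend on $J$.

\begin{lemma}\label{lem:bessel}
For every sequence $X$ in a Euclidean space and every $n\ge1$,
\[
\sum_{0\le t<n,\ j(t)<J}2^{-j(t)}\|D_tX\|^2\le62\sum_{1\le t<n}\|X_t-X_{t-1}\|^2 .
\]
\end{lemma}

\begin{proof}
It suffices to treat real sequences. Let $\dot X\in L^2(\R)$ equal $X_s-X_{s-1}$ on $(s-1,s]$ for $1\le s<n$, and zero elsewhere. For $t$ in the left-hand sum and $q=2^{j(t)}$, set
\[
\psi_t:=q^{-1/2}\big(\mathbf 1_{(t-q,t]}-\tfrac12\mathbf 1_{(t-3q,t-q]}\big).
\]
Then $q^{-1/2}D_tX=\langle\psi_t,\dot X\rangle$, so it is enough to bound the norm of the Gram matrix of the $\psi_t$ by $62$. From $\|\psi_t\|_\infty=q^{-1/2}$ and $\|\psi_t\|_1=2q^{1/2}$ we get
\[
|\langle\psi_t,\psi_{t'}\rangle|\le2\cdot2^{-|j(t)-j(t')|/2}.
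\]
Fix $t$ and a level $j'<J$. The times of that level are spaced $2^{j'+1}$ apart. Suppose $j'\le j(t)$. As $\psi_{t'}$ has integral zero, the inner product vanishes unless one of the three jumps of $\psi_t$ lies in the interior of the support of $\psi_{t'}$. This leaves at most six $t'$. If $j'>j(t)$, the supports overlap for at most three $t'$. Each absolute row sum of the symmetric Gram matrix is therefore at most $18\sum_{r\ge0}2^{-r/2}<62$.
\end{proof}

For $Y=(Y_i)_{i=1}^m$, write $\|Y\|_m^2:=\frac1m\sum_i\|Y_i\|^2$, and let $G_t:=(\nabla f_i(\theta^t))_{i=1}^m$. A gradient step of size $1/L$ on $f_i$ shows that $\|\nabla f_i\|^2\le2L(f_i-\inf f_i)$. Hence
\begin{equation}\label{G}
\|G_t\|_m^2\le2L\big(f(\theta^t)-\flow\big),\qquad \|G_{t+1}-G_t\|_m\le\alpha L\|u_t\|.
\end{equation}
In particular, $\|\nabla f(\theta^0)\|^2\le2\sigma^2$.

\begin{proposition}\label{prop:track}
Let $\Delta_n:=\max_{t<n}\E f(\theta^t)-\flow$. For every $n\ge1$,
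\[
\sum_{t<n}\E\|u_t-\nabla f(\theta^t)\|^2\le c_0\Big(\alpha^2L^2\sum_{t<n}\E\|u_t\|^2+n\mathcal E+n\beta L\Delta_n\Big).
\]
\end{proposition}

\begin{proof}
All expectations are finite, since there are finitely many possible draws. Let $\E_t$ denote expectation given the draws before iteration $t$; these determine $\theta^0,\dots,\theta^t$. Put $\bar z_t:=\frac1m\sum_iz_i(\theta^t,\eta_0)$ and
\[
\xi_t:=w_t-D_t\bar z=D_t(u-\bar z).
\]
The conditional means in step~\ref{step:w} telescope, so $\E_t\xi_t=0$.

Let $j=j(t)$. By \eqref{oracle}, $\|Y_t^k-D_tG\|_m\le3\eta_k$. For $k<j$, the average over $S_k$ thus has conditional variance at most $18(\eta_k^2+\eta_{k+1}^2)/b_{j,k}$. The average over $S_j$ has variance at most $4^{-j}(2\|D_tG\|_m^2+18\eta_j^2)$, and variance zero if it is the full batch. The batches are independent, and $b_{j,k+1}\le4b_{j,k}$. With $V_j:=\sum_{k\le j}\eta_k^2/b_{j,k}$, we obtain
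\begin{equation}\label{var}
\E_t\|\xi_t\|^2\le90V_j+\begin{cases}2\cdot4^{-j}\|D_tG\|_m^2,&j<J,\\ 2\beta\|G_t\|_m^2,&j=J.\end{cases}
\end{equation}
Note that $\sum_jV_j\le\frac{\pi^2}6\mathcal E\le2\mathcal E$.

Martingale differences are orthogonal, so $\E\|u_t-\bar z_t\|^2=\sum_s\omega_{t,s}^2\E\|\xi_s\|^2$. We insert \eqref{var} and sum over $t<n$. For the terms with $\|D_sG\|_m^2$ we use Lemma~\ref{lem:stable}(ii). For the others we use Lemma~\ref{lem:stable}(iii) and \eqref{G}. This gives
\[
\sum_{t<n}\E\|u_t-\bar z_t\|^2\le54\,\E\sum_{s<n,\ j(s)<J}2^{-j(s)}\|D_sG\|_m^2+270n\,(180\mathcal E+4\beta L\Delta_n).
\]
Lemma~\ref{lem:bessel} holds on every sample path. Together with \eqref{G}, it bounds the first term by $54\cdot62\,\alpha^2L^2\sum_{t<n}\E\|u_t\|^2$. To conclude, use $\|u_t-\nabla f(\theta^t)\|^2\le2\|u_t-\bar z_t\|^2+2\eta_0^2$ and $\eta_0^2\le\mathcal E$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:conv}}]
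Smoothness of $f$ gives
\[
f(\theta^{t+1})\le f(\theta^t)-\frac\alpha2\|\nabla f(\theta^t)\|^2-\frac\alpha2(1-\alpha L)\|u_t\|^2+\frac\alpha2\|u_t-\nabla f(\theta^t)\|^2 .
\]
Sum over $t<n$ and apply Proposition~\ref{prop:track}. Since $\alpha L+c_0\alpha^2L^2\le1$, the terms in $\|u_t\|^2$ can be dropped:
\begin{equation}\label{descent}
\E f(\theta^n)+\frac\alpha2\sum_{t<n}\E\|\nabla f(\theta^t)\|^2\le f(\theta^0)+\frac{c_0\alpha n}2(\mathcal E+\beta L\Delta_n).
\end{equation}
We have $T_*\ge1$ and $c_0\alpha L\beta T_*\le1$. Using \eqref{descent} for all $n<T_*$, we find
\[
\Delta_{T_*}\le\Delta+\tfrac12c_0\alpha T_*\mathcal E+\tfrac12\Delta_{T_*},\qquad\text{so}\qquad \beta L\Delta_{T_*}\le2\beta\sigma^2+\mathcal E .
\]
Now \eqref{descent} with $n=T_*$ yields
\[
\frac1{T_*}\sum_{t<T_*}\E\|\nabla f(\theta^t)\|^2\le\frac{2\delta_0}{\alpha T_*}+2c_0(\mathcal E+\beta\sigma^2).
\]
If $T_*<T$, then $T_*\ge(2c_0\alpha L\beta)^{-1}$, and the first term is at most $4c_0\beta\sigma^2$. This proves \eqref{new} and its averaged form.

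It remains to count calls. An iteration of level $j\ge k$ evaluates $Y^k_t$ on $S_k$ and, if $k\ge1$, on $S_{k-1}$. Since $b_{j,k-1}\le b_{j,k}$, this takes at most $6b_{j,k}$ calls. The bound also covers the full batch, where each evaluation is a single call and $m<4^{K+1}$. If $T\ge2^J$, at most $2T/2^j$ of the first $T$ iterations have level $j$. The total is at most
\[
12T\sum_{j\ge k}2^{-j}4^k(j-k+1)^2=144\cdot2^kT. \qedhere
\]
\end{proof}

\begin{proof}[\textbf{Proof of Corollary~\ref{cor}}]
We have $J\le K$, $2^J\le T$, $\mathcal E\le2\delta$ and $\delta_0/(\alpha T)\le c_0\delta$. If $J<K$, then $2^{J+1}>\sigma/\sqrt\delta$, so $\beta\sigma^2\le4\delta$. Apply Theorem~\ref{thm:conv} and sum the call counts over $k\le J$.
\end{proof}

\begin{proof}[\textbf{Proof of the upper bounds in Theorems~\ref{thm:schedule} and~\ref{thm:cost}}]
We take $\alpha=1/(c_0L)$ and return the random iterate of Theorem~\ref{thm:conv}. Its risk is $\lesssim\sigma^2/T+\mathcal E+\beta\sigma^2$. Recall that returning $\theta^0$ has risk at most $2\sigma^2$.

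For Theorem~\ref{thm:schedule}, fix $\tau$. If $\tau<288$ or $\bar\epsilon_\tau=\sigma$, return $\theta^0$. Otherwise let $T:=\lfloor\tau/288\rfloor$, let $J$ be the largest $k\le K$ with $2^k\le T$ and $\bar\epsilon_{2^k\tau}<\sigma$, and set $\eta_k:=\epsilon_{2^k\tau}$. The tolerances $\eta_0,\dots,\eta_k$ account for at most $288\cdot2^kT\le2^k\tau$ calls, and $2^J\tau\le N$. Hence the schedule is respected. Clearly $\mathcal E\le H(\tau)$. If $J<K$, then $2^{J+1}>T$ or $\bar\epsilon_{2^{J+1}\tau}=\sigma$, so $\beta\sigma^2\le4\sigma^2/T+4H(\tau)$. In all cases the risk is $\lesssim\sigma^2/\tau+H(\tau)$.

For Theorem~\ref{thm:cost}, note that $0<s_0\le\dots\le s_K$. Let $T:=\lfloor\sigma^2/(288\mathcal S)\rfloor$, and return $\theta^0$ if $T=0$. Otherwise $s_0<\sigma$, and we let $J$ be the largest $k\le K$ with $2^k\le T$ and $s_k<\sigma$. For $k\le J$, choose $\eta_k>0$ with $\eta_k^2+8^k\sigma^2C(\eta_k)/W\le2s_k^2$. The total cost is at most
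\[
144T\sum_{k\le J}2^kC(\eta_k)\le288\,TW\mathcal S/\sigma^2\le W .
\]
Moreover $\mathcal E\le2\mathcal S$, $\sigma^2/T\le576\mathcal S$ and, as above, $\beta\sigma^2\le4\sigma^2/T+4\mathcal S$.
\end{proof}

\begin{remark}
If the $f_i$ have different constants $L_i>0$ with mean $\bar L$, one can work with $L=2\bar L$. Replace $f_i$ by $n_i=\lceil L_i/\bar L\rceil$ copies of $m'f_i/(mn_i)$, where $m'=\sum_in_i\le2m$. This preserves $f$ and $\flow$, and at most doubles the mean squared error in \eqref{oracle}.
\end{remark}

With warm starts, repeating a call may give a different answer, and the telescoping in Proposition~\ref{prop:track} fails. A small modification repairs this.

\begin{proposition}\label{prop:warm}
Suppose that each answer may depend arbitrarily on the past, and that its error is at most the requested tolerance. Modify an iteration of level $j$ as follows. For $k=j-1,\dots,0$, draw $S_k$ uniformly with replacement from the entries of $S_{k+1}$, after $Y_t^{k+1}$ has been computed on them, and reuse those values. Replace $\eta_0$ by $\eta_0/(j+1)^2$. Then Theorem~\ref{thm:conv} holds with a larger universal $c_0$. If $C$ is nonincreasing and $C(\epsilon/2)\le\Gamma C(\epsilon)$ for all $\epsilon$, then Theorem~\ref{thm:cost} holds in this model with constants depending only on $\Gamma$.
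\end{proposition}

\begin{proof}
On the entries of $S_k$, write $Y^k_t=D_tG+E^k$, where $\|E^k\|\le3\eta_k$ entrywise. Then
\[
w_t=\avg_{S_j}D_tG+\sum_{k<j}\big(\avg_{S_{k+1}}E^{k+1}-\avg_{S_k}E^{k+1}\big)+\pi_t,\qquad \pi_t:=\avg_{S_0}E^0 .
\]
The centered first term and the terms of the sum are martingale differences in the order of sampling. Hence $D_t(u_s-\nabla f(\theta^s))_{s\ge0}=\xi_t+\pi_t$, where $\E_t\xi_t=0$, the bound \eqref{var} holds, and $\|\pi_t\|\le3\eta_0/(j(t)+1)^2$. All quantities are bounded over a finite horizon, and the contribution of $\xi$ is estimated as before. By Lemma~\ref{lem:stable}(i), for each $t$ at most three times $s$ of a given level have $\omega_{t,s}\ne0$. Cauchy--Schwarz within each level and Lemma~\ref{lem:stable}(iii) give
\[
\Big(\sum_{t<n}\Big\|\sum_s\omega_{t,s}\pi_s\Big\|^2\Big)^{1/2}\le\sum_{j\ge0}\sqrt{810n}\,\frac{3\eta_0}{(j+1)^2}\lesssim\sqrt{n\mathcal E}.
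\]
So Proposition~\ref{prop:track} holds with a larger constant, and Theorem~\ref{thm:conv} follows.

The tightened calls cost at most $12T\sum_j2^{-j}(j+1)^2\,\Gamma(j+1)^{2\log_2\Gamma}C(\eta_0)$, which is $TC(\eta_0)$ times a constant depending on $\Gamma$. It suffices to divide $T$ by such a constant in the proof of Theorem~\ref{thm:cost}. The lower bound carries over, because the instances constructed below meet the tolerance in every call.
\end{proof}

\subsection{Optimality}\label{sec:lower}
We first build a chain in which each link can be passed only after many accurate calls. We then place one chain at every scale. Gated chains and the radial map below come from Carmon et al.\ \cite{carmon}, and confining the sampling noise to the first unopened link comes from Arjevani et al.\ \cite{arjevani}. Spreading the hidden direction over all components, so that each remains smooth, is the idea of Peng, Tang and Jia \cite{PTJ}. We use orthonormal frames in place of their sign tables. The further ingredients are an oracle that conceals the current link from inaccurate calls, and the combination of scales.

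Fix a nondecreasing $\chi\in C^\infty(\R)$ with $\chi=0$ on $(-\infty,0]$ and $\chi=1$ on $[1,\infty)$. Set $\phi(y):=\chi(8y-2)$ and $\Psi(y):=\chi(8y-3)$. Let $M,n\ge1$ and $\rho:=M^{-1/2}$. For $t=1,\dots,n$, let $v_{t,1},\dots,v_{t,M}\in\R^{d_0}$ be orthonormal. We call these vectors \emph{frame $t$}, and we define the unit vector $\bar v_t:=\rho\sum_av_{t,a}$. For $x=(x_1,\dots,x_n)\in(\R^{d_0})^n$, put
\[
p_t:=\frac{x_t}{\sqrt{1+\|x_t\|^2}},\qquad y_{t,a}:=\langle v_{t,a},p_t\rangle,\qquad y_t:=\langle\bar v_t,p_t\rangle,\qquad y_0:=1 .
\]
With $R_0:=3+2\|\Psi'\|_\infty$ and $\lambda:=R_0^{-3}$, define
\begin{align*}
\Phi&:=\sum_{t=1}^n\Psi(y_{t-1})(1+y_t),& \Theta_t&:=\Psi(y_{t-1})\,\chi\Big(1-\sum_{s\ge t}\phi(y_s)^2\Big),\\
F&:=\rho\Big(\frac\lambda2\|x\|^2-\Phi\Big),& F_a&:=F-\sum_{t=1}^n\Theta_t\,(y_{t,a}-\rho y_t).
\end{align*}
Since $\frac1M\sum_ay_{t,a}=\rho y_t$, the mean of $F_1,\dots,F_M$ is $F$. Let $O_t$ be the open set on which $y_s<1/4$ for all $s\ge t$, with $O_{n+1}$ the whole space.

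\begin{lemma}\label{lem:chain}
There is a universal constant $\ell\ge132$ such that:
\begin{enumerate}
\item[(a)] each $F_a$ is $\ell$-smooth, and $F_a(0)-\inf F_a\le2\rho n+2$;
\item[(b)] if $y_n<1/2$, then $\|\nabla F(x)\|\ge\lambda\rho$;
\item[(c)] for $1\le t\le n$ there is a smooth function $A_{t,a}$, determined by frames $1,\dots,t-1$, with $F_a=A_{t,a}-\Psi(y_{t-1})y_{t,a}$ on $O_t$. Moreover, $\|\nabla F_a-\nabla A_{t,a}\|\le\ell$ on $O_t$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $R=\sqrt{1+\|x_t\|^2}$. For a unit vector $v$, the function $\langle v,p_t\rangle$ of $x_t$ has gradient and Hessian
\[
\frac{v-\langle v,p_t\rangle p_t}{R}\qquad\text{and}\qquad-\frac{vp_t^T+p_tv^T+\langle v,p_t\rangle(I-3p_tp_t^T)}{R^2},
\]
of norms at most $1$ and $6$. Different $y_t$ depend on different blocks of $x$. Hence any smooth $B(y_1,\dots,y_n)$ satisfies
\begin{equation}\label{compose}
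\|\nabla_xB\|\le\|\nabla_yB\|,\qquad\|\nabla_x^2B\|\le\|\nabla_y^2B\|+6\|\nabla_yB\|_\infty .
\end{equation}

(a) Here ``bounded'' means bounded by a universal constant. On $(-1,1)^n$, the function $\Phi$ has bounded partial derivatives and a tridiagonal Hessian with bounded entries. By \eqref{compose}, $\nabla^2F$ is bounded. Next, let $Z_t:=\sum_{s\ge t}\phi(y_s)^2$. Outside the set $\{y_{t-1}>3/8,\ Z_t<1\}$, the function $\Theta_t$ vanishes together with all its derivatives. These sets are disjoint, because $y_{t'-1}>3/8$ forces $Z_t\ge1$ for all $t<t'$. Where $Z_t<1$, we have $\|\nabla_yZ_t\|\le2\|\phi'\|_\infty$, and $\nabla_y^2Z_t$ is diagonal and bounded. By \eqref{compose} and the product rule, $\Theta_t(y_{t,a}-\rho y_t)$ has a bounded Hessian. At most one such term contributes at each point, so $\nabla^2F_a$ is bounded. Finally, $F_a(0)=-\rho$ and $F_a\ge-2\rho n-2$.

(b) Let $t\ge1$ be the first index with $y_t<1/2$. Then $\Psi(y_{t-1})=1$, so $\zeta:=\partial\Phi/\partial y_t\in[1,R_0-2]$, and
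\[
\rho^{-1}\nabla_{x_t}F=\lambda x_t-\zeta\,(\bar v_t-y_tp_t)/R .
\]
If $R\ge R_0$, the inner product of this vector with $x_t/\|x_t\|$ is at least $\lambda(R_0-1)-\zeta R^{-3}\ge\lambda$. If $R<R_0$, consider its inner product with $-\bar v_t$, which equals $\zeta(1-y_t^2)/R-\lambda Ry_t$. For $y_t\le0$, this is at least $R^{-3}\ge\lambda$, because $1-y_t^2\ge R^{-2}$. For $0<y_t<1/2$, it is at least $3/(4R_0)-1/(2R_0^2)\ge\lambda$.

(c) On $O_t$, we have $\Psi(y_s)=\phi(y_s)=0$ for $s\ge t$. So the terms of $F_a$ with index above $t$ vanish, and those with index below $t$ involve only frames $1,\dots,t-1$. Also $\Theta_t=\Psi(y_{t-1})$, so the two terms with index $t$ add up to
\[
-\rho\Psi(y_{t-1})(1+y_t)-\Psi(y_{t-1})(y_{t,a}-\rho y_t)=-\rho\Psi(y_{t-1})-\Psi(y_{t-1})y_{t,a}.
\]
Let $A_{t,a}$ be the resulting expression for $F_a$ without its last term. The gradient of that term has norm at most $1+\|\Psi'\|_\infty$.
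\end{proof}

\begin{proposition}\label{prop:lower}
Let $\tau,N\ge1$ be integers and $J:=\lfloor\log_4\min\{m,\tau\}\rfloor$. Let $0\le r_0\le\dots\le r_J$ satisfy $\sum_k4^{-k}r_k^2\le\sigma^2/\tau$. Consider a method that makes at most $N$ calls, and let $N_k$ be the random number of its calls with tolerance below $r_k$. There is an instance, with $\|e_i(\theta,\epsilon)\|\le\epsilon$ for all $i,\theta,\epsilon$, on which with probability at least $1/2$
\begin{equation}\label{lower}
\|\nabla f(\hat\theta)\|^2\ge\frac{\lambda^2}{4\ell^2}\Big(\frac34\sum_{k=0}^J4^{-k}r_k^2-\sum_{k:\ N_k\ge2^k\tau}4^{-k}r_k^2\Big).
\end{equation}
\end{proposition}

\begin{proof}
\emph{The objective.} Put $r_{-1}:=0$ and $\nu_k:=(r_k^2-r_{k-1}^2)^{1/2}$. We may assume $r_J>0$. The variable $\theta$ has one block $\theta_{(k)}$ for each $k$ with $\nu_k>0$. Block $k$ carries its own chain $F^{(k)}_a$, with
\[
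M=4^k,\qquad n=n_k:=\lceil64\tau/2^k\rceil,\qquad x=L\theta_{(k)}/\nu_k .
\]
For this block, divide the first $M\lfloor m/M\rfloor\ge m/2$ indices into $M$ equal groups. If $i$ lies in group $a$, the block contributes $\frac{\nu_k^2}{\ell L}F_a^{(k)}(x)$ to $f_i$. It contributes zero to the remaining components. Let $f_i$ be the sum of these contributions, and let $\theta^0=0$. This is a problem of the form \eqref{problem}, with $h_i(x,\theta)=\frac12\|x-\theta\|^2$ and $g_i=f_i$.

The Hessian of $f_i$ is block diagonal, so $f_i$ is $L$-smooth by Lemma~\ref{lem:chain}(a). Since $4^k\le\tau$, the same lemma gives
\[
f_i(0)-\inf f_i\le\sum_k\frac{\nu_k^2}{\ell L}\,(2^{1-k}n_k+2)\le\frac{132\,\tau}{\ell L}\sum_k4^{-k}r_k^2\le\Delta .
\]

\emph{The oracle.} Call a request $(i,\theta,\epsilon)$ \emph{fine} for block $k$ if $\epsilon<r_k$, and \emph{coarse} otherwise. If $i$ lies in no group of that block, block $k$ of the answer is zero. If $i$ lies in group $a$, it is
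\[
\frac{\nu_k}\ell\nabla F_a^{(k)}(x)\quad\text{for a fine call},\qquad \frac{\nu_k}\ell\big(\nabla A^{(k)}_{t(x),a}\big)(x)\quad\text{for a coarse call}.
\]
Here $t(x):=\min\{t:x\in O_t\}$ and $A_{n+1,a}:=F_a$. Fine blocks are exact. By Lemma~\ref{lem:chain}(c), the squared error is at most $\sum_{k:\,r_k\le\epsilon}\nu_k^2\le\epsilon^2$. The answer depends only on $(i,\theta,\epsilon)$, so we have an instance.

\emph{A simulated run.} Draw all frames independently and uniformly. We run the method against a simulator that reveals the frames gradually. Each block has a stage $t$, initially $1$. The frames before $t$ are fully revealed, fewer than $M/64$ vectors of frame $t$ are revealed, and nothing is revealed of later frames.

If the stage is $n+1$, or the requested index lies in no group, the simulator gives the true answer in that block. Otherwise, let $a$ be the group of the index. The simulator answers as if $x\in O_t$:
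\begin{itemize}
\item For a coarse call, it finds the least $t'\le t$ such that $y_s<1/4$ for all $t'\le s<t$, and returns $\frac{\nu_k}{\ell}\nabla A_{t',a}(x)$.
\item For a fine call, it reveals $v_{t,a}$ and returns $\frac{\nu_k}{\ell}\nabla\big(A_{t,a}-\Psi(y_{t-1})y_{t,a}\big)(x)$. If at least $M/64$ vectors of frame $t$ are now revealed, it reveals the rest of that frame and advances the stage.
\end{itemize}
These answers use only revealed vectors, and the choice of the next vector to reveal depends only on the past. By induction, given the seed and everything revealed so far, each unrevealed vector is uniform on the unit sphere orthogonal to the revealed vectors of its frame.

At the moment when a request or the output is chosen, every unrevealed $v_{s,a}$ therefore satisfies $\E[y_{s,a}^2\mid\text{past}]\le1/(d_0-m)$. Let $\mathcal G$ be the event that $|y_{s,a}|\le1/(8\sqrt m)$ at all these moments, for all vectors then unrevealed. By Markov's inequality and a union bound,
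\[
\mathbb P(\mathcal G^c)\le(N+1)\Big(\sum_k4^kn_k\Big)\frac{64m}{d_0-m}\le\frac12
\]
for $d_0$ large enough.

On $\mathcal G$, consider such a moment and a block at stage $t\le n$. For $s\ge t$, split $y_s=\rho\sum_ay_{s,a}$ into revealed and unrevealed terms. Orthonormality and $\|p_s\|\le1$ give
\[
y_s<\rho\sqrt{M/64}+\frac{\rho M}{8\sqrt m}\le\frac14 .
\]
Thus $x\in O_t$, and by Lemma~\ref{lem:chain}(c) the simulated answer is the true one. By induction over the calls, the simulated and true runs coincide on $\mathcal G$.

\emph{The output.} Reaching stage $n_k+1$ in block $k$ takes at least $n_k4^k/64\ge2^k\tau$ fine calls. So on $\mathcal G$, every block with $N_k<2^k\tau$ has $y_{n_k}<1/4$ at the output. By Lemma~\ref{lem:chain}(b), that block of $\nabla f(\hat\theta)$ has norm at least $\lambda2^{-k}\nu_k/(2\ell)$. Since $\nu_k\le r_k$ and
\[
\sum_{k\le J}4^{-k}\nu_k^2=\sum_{k\le J}4^{-k}r_k^2-\frac14\sum_{k<J}4^{-k}r_k^2\ge\frac34\sum_{k\le J}4^{-k}r_k^2,
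\]
inequality \eqref{lower} holds on $\mathcal G$. By averaging, there is a fixed choice of frames for which it holds with probability at least $1/2$ over the seed.
\end{proof}

In both remaining proofs, $J$ is as in Proposition~\ref{prop:lower}. Every $k$ with $J<k\le K$ has $4^k>\tau$, so
\begin{equation}\label{tail}
\sum_{J<k\le K}4^{-k}\sigma^2\le\frac{4\sigma^2}{3\tau}.
\end{equation}

\begin{proof}[\textbf{Proof of the lower bound in Theorem~\ref{thm:schedule}}]
Let $\tau$ be the least positive integer with $H(\tau)\ge3\sigma^2/\tau$. It exists because $H(\tau)\ge\sigma^2$ for $\tau>N$, and $\tau\ge3$ because $H\le\frac43\sigma^2$. By minimality,
\[
\mathcal R\le\frac{4\sigma^2}{\tau-1}\le\frac{6\sigma^2}\tau .
\]
By \eqref{tail}, there is $\vartheta\in(0,1]$ such that the numbers $r_k:=\vartheta\bar\epsilon_{2^k\tau}$ satisfy $\sum_{k\le J}4^{-k}r_k^2=\sigma^2/\tau$. A method that respects the schedule has $N_k<2^k\tau$ for every $k$. Indeed, either it makes fewer than $2^k\tau$ calls, or its $(2^k\tau)$th smallest tolerance is at least $\epsilon_{2^k\tau}\ge r_k$. By Proposition~\ref{prop:lower}, its risk is $\gtrsim\sigma^2/\tau\gtrsim\mathcal R$.
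\end{proof}

\begin{proof}[\textbf{Proof of the lower bound in Theorem~\ref{thm:cost}}]
Here the tolerances may depend on the answers, so a separate argument is needed. Since $C\ge1$, the method makes at most $W$ calls. Let $\tau$ be the least even integer with $\tau\ge10\sigma^2/\mathcal S$. As $\mathcal S\le\frac43\sigma^2$, we have $\tau\le13\sigma^2/\mathcal S$. Hence Proposition~\ref{prop:lower} applies with $r_k:=s_k/4$.

By the definition of $s_k$, a call with $\epsilon<r_k$ costs at least $Ws_k^2/(2\cdot8^k\sigma^2)$. Fix a run and let $\mathcal K:=\{k\le J:N_k\ge2^k\tau\}$. Going through $\mathcal K$ in increasing order, assign to each $k$ a set of $2^{k-1}\tau$ unassigned calls with tolerance below $r_k$. This is possible because fewer than $2^{k-1}\tau$ calls were assigned earlier. Adding up their costs gives
\[
W\ge\frac{W\tau}{4\sigma^2}\sum_{k\in\mathcal K}4^{-k}s_k^2,\qquad\text{that is,}\qquad\sum_{k\in\mathcal K}4^{-k}s_k^2\le\frac{4\sigma^2}\tau .
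\]
By this and \eqref{tail}, the bracket in \eqref{lower} is at least $\frac1{16}\big(\frac34\mathcal S-5\sigma^2/\tau\big)\ge\mathcal S/64$ on every run.
\end{proof}

\section{Examples}
We now evaluate the two formulas in concrete cases, with the normalization $\sigma=1$.

\subsection{Learning with Prescribed Tolerances}
Suppose that all $N$ calls have the same tolerance $\epsilon\le1$, as in ISGD. Then $H(\tau)\asymp\epsilon^2$ if $2^K\tau\le N$, and $H(\tau)\asymp\epsilon^2+\min\{1,\tau/N\}^2$ otherwise. Minimizing over each range gives
\begin{equation}\label{constant}
\mathcal R\asymp\epsilon^2+\min\big\{\sqrt m/N,\ N^{-2/3}\big\}.
\end{equation}
Thus a floor of order $\epsilon^2$ is unavoidable at a single tolerance. It is reached after $\mathcal O(\epsilon^{-3})$ calls, where \eqref{old} requires order $\epsilon^{-4}$.

Next let $\epsilon_n=n/N$, so that the mean squared tolerance exceeds $1/3$. For $\tau\le N$,
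\[
H(\tau)=\sum_{k\le K}\min\{\tau^2/N^2,\,4^{-k}\}\asymp\frac{\tau^2}{N^2}\log\big(2\min\{m,N/\tau\}\big).
\]
For $\tau\le N^{3/4}$, the logarithm is of the order of $\Lambda:=\log(2\min\{m,N\})$. For larger $\tau$, we have $H(\tau)\ge N^{-1/2}$. Balancing $1/\tau$ against $\Lambda\tau^2/N^2$ gives
\[
\mathcal R\asymp N^{-2/3}\Lambda^{1/3}.
\]
The mean squared tolerance therefore does not determine the attainable accuracy.

\subsection{Learning with a Computational Budget}
A solver that converges linearly, uniformly in $i$ and $\theta$, corresponds to $C(\epsilon)=1+\log_+(1/\epsilon)$ in suitable units. A sublinear guarantee corresponds to $C(\epsilon)=\max\{1,\epsilon^{-\gamma}\}$ with $\gamma>0$. Constants in this subsection may depend on $\gamma$.

Let $Q:=\min\{\sqrt m,W^{1/3}\}$. If $2^k\le Q$, then $x:=8^k/W\le1$, and minimizing over $\epsilon$ gives $s_k^2\asymp x\log(e/x)$ for the first cost and $s_k^2\asymp x^{2/(2+\gamma)}$ for the second. Terms of $\mathcal S$ with $2^k>Q$ occur only if $Q=W^{1/3}$. They add up to $\mathcal O(Q^{-2})$, which is then the order of the last term with $2^k\le Q$. Summing over $k$, we obtain
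\[
\mathcal S\asymp\begin{cases}
(Q/W)\log(eW/Q^3),&\text{logarithmic cost},\\
(Q^{1-\gamma}/W)^{2/(2+\gamma)},&0<\gamma<1,\\
W^{-2/3}\log(2Q),&\gamma=1,\\
W^{-2/(2+\gamma)},&\gamma>1.
\end{cases}
\]

Table~\ref{tab} compares the rates for a large training set. Its first row is the budget $\delta^{-2}C(\sqrt\delta)$ of ISGD, solved for $\delta$. Its second row minimizes \eqref{constant} over $\epsilon$, with $N=\lfloor W/C(\epsilon)\rfloor$. It coincides with the cost bound that \cite{LT} obtains under stronger hypotheses. Mixing tolerances is strictly better in every column. With a linearly convergent solver, or with $\gamma<1$, the rate is the same as if exact hypergradients had unit cost. For $\gamma\ge2$, the exponent in the last row is already attained by multilevel stochastic gradient descent \cite{HCH}, whose rate for $\gamma<2$ is $W^{-1/2}$.

\begin{table}[h]
\centering
\begin{tabular}{lcccc}
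\toprule
& logarithmic cost & $0<\gamma<1$ & $\gamma=1$ & $\gamma>1$\\
\midrule
ISGD bound \cite{source,followup} & $(\log W/W)^{1/2}$ & $W^{-2/(4+\gamma)}$ & $W^{-2/5}$ & $W^{-2/(4+\gamma)}$\\
Optimal, one tolerance & $(\log W/W)^{2/3}$ & $W^{-2/(3+\gamma)}$ & $W^{-1/2}$ & $W^{-2/(3+\gamma)}$\\
Optimal (Algorithm~\ref{alg}) & $W^{-2/3}$ & $W^{-2/3}$ & $W^{-2/3}\log W$ & $W^{-2/(2+\gamma)}$\\
\bottomrule
\end{tabular}
\caption{Order of $\E\|\nabla f\|^2$ at budget $W\ge2$ when $m\ge W$, with cold starts. The last two rows are matching upper and lower bounds.}\label{tab}
\end{table}

\section{Conclusions and future work}
Assuming only that the sample losses are smooth and bounded below, we have determined the optimal rate of bilevel learning from inexact hypergradients, for every sample size, tolerance schedule and solver cost. One algorithm attains all these rates. It computes a few hypergradients accurately and most of them crudely.

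The results have three limitations. The lower bounds are worst-case statements in high dimension, for methods that access the problem through hypergradient calls whose price depends only on the tolerance; they do not account for savings from warm starts. For history-dependent errors, we have extended Theorem~\ref{thm:cost} but not Theorem~\ref{thm:schedule}. Finally, the constants in the analysis are large, and we have not tested the method numerically. Adaptive choices of the depth and the tolerances, and an evaluation on imaging problems, are natural next steps.

\end{document}
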